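# A three-sample proof of the zero-one law for one-shot system identification

Claude

*Autonomous unpublished manuscript*

**Abstract.** Why does one informative experiment make almost every experiment informative? Boullé, Halikias, Otto, and Townsend proved that a linearly parameterized analytic system is identified either by no input, or by every input outside a set that is compactly slice-null and null for all nondegenerate Gaussian measures. We give an elementary proof of their full theorem. Three independent Gaussian inputs generate an analytic curve on which every point has the same law. The identity theorem in one variable then shows that the measure $p$ of an analytic zero set satisfies $p\le p^2$. This inequality drives both the Gaussian statement and the slice statement. The proof uses no Cameron–Martin space, no disintegration, and no theorem on zero sets in several variables.

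*system identification | analytic systems | Gaussian measures | zero-one laws*

---

How much theory is needed to justify probing an unknown system at random? Model discovery methods such as SINDy (1) look for a governing equation among the linear combinations of a fixed dictionary, and can succeed only if the data tell the dictionary terms apart. Boullé, Halikias, Otto, and Townsend (2) showed that, for analytic systems, a single Gaussian input does so almost surely unless no input does. Their proof appears in a companion paper (3). It traps the bad inputs in the zero set of an analytic determinant, and the main work is to show that this set is negligible in infinite dimensions.

Such zero sets have been studied in several settings. Agrachev, Kuksin, Sarychev, and Shirikyan (4, Thm. 1.6) treat a class of product measures on Hilbert spaces. They show through Kolmogorov's zero-one law that the measure is zero or one, and then exclude the value one by examining the support. For Gaussian measures on Banach spaces, ref. 3 credits the result to Bogachev and Malofeev (5). More recently, Dong, Jian, and Yuan (6, Thm. 3.1) gave a direct proof for Wiener measure by slicing along Cameron–Martin lines, and Helfter (7, Thm. 4.12) used similar slices to prove shyness in Fréchet spaces. The proofs in refs. 3, 4, 6, and 7 all decompose the measure along finite-dimensional subspaces.

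Here we replace that decomposition by an interpolation between independent samples. The idea is adapted from Fernique (8), who rotated two independent samples to prove the Gaussian zero-one law for measurable linear subspaces. To our knowledge, its use for analytic zero sets is new. We keep the determinant and, in condensed form, the compactness step of refs. 2 and 3, and we follow the two-stage plan of ref. 4.

## Results

We work in the setting of ref. 2. Let $\mathcal U,\mathcal F,\mathcal V$ be real Banach spaces, where the input space $\mathcal F$ has a countable Schauder basis and is therefore separable. A map is *analytic* if, near each point, it is the sum of a uniformly convergent power series of continuous homogeneous polynomials. An input $f$ and its response $u$ satisfy

$$\sum_{j=1}^N c_j^*\,\mathcal D_j(u,f)=\mathcal D_0(u,f),\tag{1}$$

where the maps $\mathcal D_j:\mathcal U\times\mathcal F\to\mathcal V$ are known and analytic, and $u=\mathcal G(f)$ for an analytic solution map $\mathcal G:\mathcal F\to\mathcal U$. Write $d_j(f)=\mathcal D_j(\mathcal G(f),f)$. The pair $(f,u)$ determines $\boldsymbol c^*\in\mathbb R^N$ unless $f$ lies in the degenerate set

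$$\mathcal F_{\rm deg}=\{f\in\mathcal F : d_1(f),\dots,d_N(f)\text{ are linearly dependent}\}.$$

Two notions of smallness are involved. A Borel probability measure $\gamma$ on $\mathcal F$ is *Gaussian* if every $\ell\in\mathcal F^*$ is normally distributed under $\gamma$, with any mean and possibly zero variance. It is *nondegenerate* if the variance is positive whenever $\ell\ne0$.

Next, given a Schauder basis $(e_j)$, let $E_n=\operatorname{span}\{e_j:j\le n\}$. A set is *compactly slice-null* (3, Def. 2.3) if, for every Schauder basis and every compact $K\subset\mathcal F$, there is an $n_0$ such that the set has Lebesgue measure zero in the slice $f+E_n$ for all $f\in K$ and $n\ge n_0$.

**Theorem 1** (Zero-one law of Boullé, Halikias, Otto, and Townsend). *One and only one of the following alternatives holds:*

*i) $\mathcal F_{\rm deg}$ is compactly slice-null, and every nondegenerate Gaussian measure on $\mathcal F$ gives it measure zero.*

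*ii) $\mathcal F_{\rm deg}=\mathcal F$.*

We deduce the theorem from one lemma. Its first part allows degenerate measures, so it applies to a slice just as well as to the whole space.

**Lemma 1** (Zero sets and open sets). *Let $\gamma$ be a Gaussian measure on a separable Banach space $\mathcal F$.*

*a) If $\phi:\mathcal F\to\mathbb R$ is analytic, then $\gamma(\phi^{-1}(0))$ is $0$ or $1$.*

*b) If $\gamma$ is nondegenerate, then every nonempty open set has positive measure.*

Both parts are proved in *Materials and Methods* from a single algebraic identity. Part b) is classical (9, Thm. 3.6.1), and deriving it from the stability of the Gaussian law is in the spirit of Rajput (10). We include its short proof so that no structure theory of Gaussian measures is assumed.

*Proof of Theorem 1.* The alternatives exclude each other, because $\mathcal F$ is not null in any slice. Suppose that ii) fails, and take any $f_0\notin\mathcal F_{\rm deg}$. By the Hahn–Banach theorem, there are $\psi_1,\dots,\psi_N\in\mathcal V^*$ with $\psi_i(d_j(f_0))=\delta_{ij}$. The analytic function

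$$\phi(f)=\det\big[\psi_i(d_j(f))\big]_{i,j=1}^N$$

equals $1$ at $f_0$ and vanishes on $\mathcal F_{\rm deg}$. Hence $W=\{\phi\neq0\}$ is an open neighborhood of $f_0$ disjoint from $\mathcal F_{\rm deg}$. As $f_0$ was arbitrary, $\mathcal F_{\rm deg}$ is closed, and so measurable. By Lemma 1a), every Gaussian measure $\gamma$ on $\mathcal F$ satisfies

$$\gamma(W)>0\quad\Longrightarrow\quad\gamma(\mathcal F_{\rm deg})=0.\tag{2}$$

By Lemma 1b), the hypothesis of Eq. 2 holds for every nondegenerate $\gamma$. This proves the Gaussian statement.

Now fix a Schauder basis and a compact set $K$. The open sets $W+E_n$ increase with $n$, and they cover $\mathcal F$ because $\bigcup_nE_n$ is dense. Thus $K\subset W+E_{n_0}$ for some $n_0$. For $f\in K$ and $n\ge n_0$, the slice $f+E_n$ therefore meets $W$ in a nonempty relatively open set. Let $\gamma$ be the law of $f+\sum_{j\le n}\xi_je_j$, where the $\xi_j$ are independent standard normal variables. This Gaussian measure is carried by the slice and has a positive Lebesgue density there, so $\gamma(W)>0$. Eq. 2 gives $\gamma(\mathcal F_{\rm deg})=0$. Since the density is positive, $\mathcal F_{\rm deg}$ has Lebesgue measure zero in the slice. ∎

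## Discussion

The proof in ref. 3 obtains the slice statement from the theorem on analytic zero sets in $\mathbb R^n$. To reach the Gaussian statement, it then uses tightness, density of the Cameron–Martin space, a perturbation of the Schauder basis into that space, and a disintegration theorem. None of these five results is used here, and the two statements are instances of the same implication, Eq. 2.

The most elementary earlier argument that we know is that of ref. 6. It chooses a countable dense set of Cameron–Martin directions, splits off an independent Gaussian coordinate along each, applies Fubini's theorem, and covers the zero set by the resulting null sets. For a general Gaussian measure, one must first construct these directions and prove that they are dense. In our proof, a convexity argument takes the place of that preparation, and the inequality $p\le p^2$ takes the place of the splitting, integration, and covering. Even the existence of a mean vector or a covariance operator is not needed.

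The argument also covers restricted experiments, such as random inputs with finitely many Fourier modes. Let $\gamma$ be any Gaussian measure on $\mathcal F$. If its support contains a nondegenerate input, we take that input as $f_0$, and Eq. 2 gives $\gamma(\mathcal F_{\rm deg})=0$. Otherwise $\gamma(\mathcal F_{\rm deg})=1$. This conclusion requires only that $\mathcal F$ be separable, since the Schauder basis serves solely to define the slices.

Our method relies on the measure being Gaussian and on $\phi$ being defined on all of $\mathcal F$, both of which hold in Theorem 1. It does not replace the arguments for non-Gaussian product measures in ref. 4 or for functions on open subsets in ref. 7.

## Materials and Methods

Besides elementary probability and the Hahn–Banach theorem, the paper uses three standard facts:

- A composition of analytic maps between Banach spaces is analytic (11).
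- An analytic function $\mathbb R\to\mathbb R$ whose zeros have an accumulation point is identically zero.
- A Borel probability measure on a separable Banach space is determined by the laws of the continuous linear functionals. This is uniqueness of the Fourier transform (12, Sec. 2.1).

*Proof of Lemma 1.* For $t\in\mathbb R$, put $s=t(1-t)\le 1/4$ and define

$$C_t(x,y,z)=\frac{(1-t)\,x+t\,y-s\,z}{1-s},\qquad x,y,z\in\mathcal F.$$

The three weights sum to one. So do their squares, because

$$(1-t)^2+t^2+s^2=1-2s+s^2=(1-s)^2.$$

Let $X,Y,Z$ be independent with law $\gamma$, and set $X_t=C_t(X,Y,Z)$. For each $\ell\in\mathcal F^*$, the variable $\ell(X_t)$ is then normal with the same mean and variance as $\ell(X)$. Consequently,

$$X_t\text{ has law }\gamma\text{ for every }t,\qquad X_0=X,\qquad X_1=Y.\tag{3}$$

a) Let $p=\gamma(\phi^{-1}(0))$. By Eq. 3, each event $A_k=\{\phi(X_{1/k})=0\}$, $k\ge1$, has probability $p$. Let $A=\bigcap_m\bigcup_{k\ge m}A_k$ be the event that infinitely many of them occur. It is a decreasing intersection of events of probability at least $p$, so $\mathbb P(A)\ge p$. On $A$, the analytic function $t\mapsto\phi(X_t)$ has zeros accumulating at $0$. It therefore vanishes on all of $\mathbb R$, and in particular at $t=0$ and $t=1$. By independence,

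$$p\le\mathbb P(A)\le\mathbb P\big(\phi(X)=0,\ \phi(Y)=0\big)=p^2 .$$

Hence $p$ is $0$ or $1$.

b) Let $S$ be the support of $\gamma$, that is, the closed set of points whose open neighborhoods all have positive measure. We must show that $S=\mathcal F$. By separability, the complement of $S$ is a countable union of open null sets, so $\gamma(S)=1$.

Let $x,y\in S$. By independence, $(X,Y,Z)$ falls in each neighborhood of $(x,y,x)$ with positive probability. Continuity of $C_t$ and Eq. 3 then show that $S$ contains

$$C_t(x,y,x)=x+\frac{t}{1-s}\,(y-x).$$

The coefficient $t/(1-s)$ passes continuously from $0$ to $1$ as $t$ does, so $S$ is convex. If $S\ne\mathcal F$, Hahn–Banach separation gives a nonzero $\ell\in\mathcal F^*$ that is bounded above on $S$. Then $\ell(X)$ is almost surely below a fixed constant, which is impossible for a normal variable with positive variance. ∎

## References

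1. SL Brunton, JL Proctor, JN Kutz, Discovering governing equations from data by sparse identification of nonlinear dynamical systems. *Proc. Natl. Acad. Sci. USA* **113**, 3932–3937 (2016).
2. N Boullé, D Halikias, SE Otto, A Townsend, A zero-one law for one-shot system identification. arXiv:2607.15832 (2026).
3. N Boullé, D Halikias, SE Otto, A Townsend, One-shot identification of analytic systems. arXiv:2611.30470 (2026).
4. A Agrachev, S Kuksin, A Sarychev, A Shirikyan, On finite-dimensional projections of distributions for solutions of randomly forced PDE's. arXiv:math/0603295 (2006).
5. VI Bogachev, II Malofeev, On the distributions of smooth functions on infinite-dimensional spaces with measures. *Dokl. Math.* **89**, 5–7 (2014).
6. Y Dong, W Jian, X Yuan, Almost-sure quenched KAM tori for cubic NLS with a spatial white-noise potential. arXiv:2609.22808 (2026).
7. M Helfter, Jet rigidity of Mather's β-function and complexified KAM curves holomorphic in potential for analytic standard maps. arXiv:2609.15617 (2026).
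8. X Fernique, Régularité des trajectoires des fonctions aléatoires gaussiennes, in *École d'Été de Probabilités de Saint-Flour IV–1974*, Lecture Notes in Math. 480 (Springer), pp. 1–96 (1975).
9. VI Bogachev, *Gaussian Measures* (AMS) (1998).
10. BS Rajput, On the support of certain symmetric stable probability measures on TVS. *Proc. Amer. Math. Soc.* **63**, 306–312 (1977).
11. EF Whittlesey, Analytic functions in Banach spaces. *Proc. Amer. Math. Soc.* **16**, 1077–1083 (1965).
12. M Ledoux, M Talagrand, *Probability in Banach Spaces* (Springer) (1991).
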